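# Inference for the Time-Dependent Partial AUC with Few Events: A Sharp Threshold for Simultaneous Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-dependent partial area under the ROC curve (pAUC) is often of most interest at early times and low false positive rates, where events are scarce. The Gaussian limit of Hung and Chiang (2011) for its nearest neighbor estimator does not reach this region. We prove an expansion of the same estimator whose remainder is small relative to the standard error, jointly in time and false positive rate as both approach zero. Bounded variation in the marker replaces differentiability. The estimator is asymptotically normal exactly when the expected number of observed true positives diverges. Simultaneous inference has a sharp threshold: over the points where this number is at least $c\log\log n$, the coverage of the studentized multiplier band tends to its nominal level if $c>c_*$ and to zero if $c<c_*$. The constant $c_*\approx6.5$ does not depend on the survival, censoring or marker distributions. An additive correction gives a band with asymptotically exact coverage over the whole follow-up period.

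## 1 Introduction

A continuous marker is usually judged by its receiver operating characteristic (ROC) curve. In screening, only small false positive rates are acceptable, so the area under the initial part of the curve is more relevant than the whole area (AUC). This is the pAUC studied by McClish (1989) and Dodd and Pepe (2003).

For a failure time $T$ and a baseline marker $Y$, Heagerty, Lumley, and Pepe (2000) regard $\{T\le t\}$ as the cases and $\{T>t\}$ as the controls. Let $\theta(t,\alpha)$ be the area under the resulting curve over false positive rates in $[0,\alpha]$. Hung and Chiang (2011) estimated it under marker dependent censoring, using the nearest neighbor estimator of Akritas (1994). For fixed $\alpha$, they obtained an i.i.d. representation, a Gaussian limit in $t$, and bands on a fixed time interval. They assumed the smoothness conditions of Akritas and two conditions on the marker density among controls.

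Later work has refined the estimation. Blanche, Dartigues, and Jacqmin-Gadda (2013) adapted inverse weighting to marker dependent censoring. Chiang, Huang, and Wang (2016) reduced the bias of nearest neighbor estimators. Wolock, Gilbert, Simon, and Carone (2025) gave efficient, doubly robust estimators of the AUC and related measures at a fixed time. For ROC curves in randomized experiments, Li and Yu (2026) constructed bands over a fixed interior range of false positive rates. We know of no result for the censored pAUC in which $t$ and $\alpha$ approach zero. An ordinary functional limit theorem cannot provide one, because the asymptotic variance diverges as $t\downarrow0$.

We extend the theorem of Hung and Chiang to this region and determine where the band fails. The governing quantity is the expected number $\nu$ of observed true positives. Theorem 1 gives the representation, with a rate, down to $\nu=1$. It needs no marker density and allows the hazard and the censoring distribution to jump in the marker. Theorem 2 locates the boundary for the studentized band at $\nu=c_*\log\log n$. Theorem 3 corrects the band so that no lower bound on $\nu$ is needed.

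The scale $\log\log n$ is familiar from standardized empirical distribution functions; see Csáki (1977), Jaeschke (1979), Alexander (1987), and Einmahl (1996). We follow that literature in separating a Gaussian region from a Poisson region. On the former we use the couplings of Chernozhukov, Chetverikov, and Kato (2014). The additional work is to linearize the estimator when most neighborhoods contain no failure, and to find the effect of the estimated variance on the Poisson region.

Section 2 presents the estimator and the theorems. Section 3 evaluates the threshold and the bandwidth conditions, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Estimation and Inferences

We observe $n$ independent copies of $(X,\delta,Y)$, where $X=T\wedge C$ and $\delta=I(T\le C)$. Let $U=S_Y(Y)$, with $S_Y$ the survivor function of $Y$, so that small $U$ means a high marker. Given $U=u$, let $F(t|u)$, $S(t|u)$ and $\Lambda(t|u)$ be the distribution, survivor and cumulative hazard functions of $T$. Put $G(t|u)=P(C\ge t\mid U=u)$ and $\pi=SG$. The following conditions on $[0,\tau]$ are assumed throughout.

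**(C1)** $Y$ has a continuous distribution, $T$ and $C$ are independent given $Y$, and $\inf_uG(\tau|u)>0$.

**(C2)** $\Lambda(t|u)=\int_0^t\rho(s,u)\,d\Lambda_0(s)$, where $\rho\geq0$ is bounded and $\liminf_{s,u\downarrow0}\rho(s,u)>0$. The function $\Lambda_0$ is continuous and nondecreasing, with $\Lambda_0(0)=0<\Lambda_0(t)\le1$ for $t>0$.

**(C3)** For a bounded nondecreasing function $V$ on $\mathbb R$ and all $s,u,u'$,
$$|\rho(s,u)-\rho(s,u')|+|G(s|u)-G(s|u')|\le|V(u)-V(u')|.$$

For example, (C3) holds if $T$ and $C$ follow proportional hazards models with bounded monotone relative risks. We write
$$\omega(\lambda)=\sup_u\{V(u+\lambda)-V(u)\},\qquad \ell=\log n,\qquad L=\log\log n.$$
The arguments $t$ and $\alpha$ are dropped when they are clear.

### 2.1 Estimation

Let $A(x)=\int_0^xF(t|u)\,du$ and $p=A(1)=P(T\le t)$. The rule $\{U\le v\}$ has false positive rate $\alpha$ when $v-A(v)=\alpha(1-p)$. With this $v$,
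$$\theta=\frac{\int_0^vA(x)\,dx-A(v)^2/2}{p(1-p)},\qquad \nu=nP(X\le t,\ \delta=1,\ U\le v).\tag{2.1}$$

Number the subjects so that $Y_1>\dots>Y_n$. For a nonrandom bandwidth $\lambda=\lambda_n$, let $W_i=\{1\le j\le n:|j-i|<n\lambda\}$. From the subjects in $W_i$, compute the Kaplan–Meier estimator $\hat S_i=1-\hat F_i$, the Nelson–Aalen estimator $\hat\Lambda_i$, and the proportion at risk $\hat\pi_i$. Put
$$\hat A(x)=\int_0^x\hat F_{\lceil nu\rceil}(t)\,du,\qquad\hat p=\hat A(1),$$
and let $\hat v$ be the largest solution of $\hat v-\hat A(\hat v)=\alpha(1-\hat p)$. The estimator of Hung and Chiang is
$$\hat\theta=\frac{n^{-2}\sum_{i<j\le n\hat v}\hat F_i(t)\hat S_j(t)}{\hat p(1-\hat p)},\tag{2.2}$$
with $0/0=0$.

Let $N(t)=\delta I(X\le t)$, $R(t)=I(X\ge t)$ and $M(t)=N(t)-\int_0^tR\,d\Lambda(\cdot|U)$. On the rank scale, their influence function simplifies to $\Psi=(g-Eg)/\{p(1-p)\}$, where
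$$g=D\{(v-U)_+-\beta\}-\{A(v)-A(U)\}_+,\tag{2.3}$$
$$D=F(t|U)+S(t|U)\int_0^t\frac{dM(s)}{\pi(s|U)},\qquad\beta=(1-2p)\theta+\alpha A(v).$$
Write $\sigma^2=E\Psi^2$. For a sequence $\alpha_n\in(0,1]$, define
$$\mathcal R(m)=\{(t,\alpha)\in(0,\tau]\times[\alpha_n,1]:\nu\ge m\},\qquad
\varepsilon_n^2=\frac{\ell}{n\lambda}+\frac{\lambda\ell+n\lambda^2\omega(\lambda)^2}{\alpha_n}.$$

**Theorem 1.** *On $(0,\tau]\times(0,1]$ we have $\sigma^2\asymp\alpha^3/p$ and $\nu\asymp n\alpha p$. If $n\lambda\ge\ell^5$ and $\varepsilon_n\to0$, then*
$$\sup_{\mathcal R(1)}\frac1\sigma\left|\frac{\hat p(1-\hat p)}{p(1-p)}\sqrt n(\hat\theta-\theta)-\frac1{\sqrt n}\sum_{i=1}^n\Psi_i\right|=O_p(\ell\varepsilon_n).\tag{2.4}$$
*The factor multiplying $\sqrt n(\hat\theta-\theta)$ tends to one in probability, uniformly on $\mathcal R(m_n)$, whenever $m_n\to\infty$. Moreover:*

*(a) If $\alpha_n=\alpha_0$ is fixed and $\tau_1>0$, the bound improves to $O_p(\varepsilon_n)$ on $[\tau_1,\tau]\times[\alpha_0,1]$. On this set, $\sqrt n(\hat\theta-\theta)$ converges weakly in the supremum norm to the centered Gaussian process with the covariance of $\Psi$.*

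*(b) At nonrandom points $(t_n,\alpha_n)$, the statistic $\sqrt n(\hat\theta-\theta)/\sigma$ converges in law to $N(0,1)$ if and only if $\nu(t_n,\alpha_n)\to\infty$.*

Part (a) is the conclusion of Hung and Chiang, now joint in $\alpha$ and with a rate. Their limit is stated for $t\in(0,\tau]$. Since $\sigma^2\to\infty$ as $t\downarrow0$, it must be read as convergence on compact subintervals. Equation (2.4) takes its place near the origin.

### 2.2 Inference Procedures

Let $\hat\beta=(1-2\hat p)\hat\theta+\alpha\hat A(\hat v)$ and
$$\hat D_i=\hat F_i(t)+\hat S_i(t)\int_0^t\frac{dN_i-R_i\,d\hat\Lambda_i}{\hat\pi_i},\qquad
\hat g_i=\hat D_i\{(\hat v-i/n)_+-\hat\beta\}-\{\hat A(\hat v)-\hat A(i/n)\}_+.$$
Obtain $\hat\Psi_i$ by centering $\hat g_i$ at its sample mean and dividing by $\hat p(1-\hat p)$. Set $\hat\sigma^2=n^{-1}\sum_i\hat\Psi_i^2$. Up to discretization, centering and the normalization of the edge windows, this is the variance estimator of Hung and Chiang.

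Like them, we calibrate the band with multipliers (Lin, Wei, Yang, and Ying, 2000). Let $e_i$ be independent standard normal variables, independent of the data. For $0<\varsigma<1$, let $\hat\Gamma_\varsigma$ be the conditional $(1-\varsigma)$ quantile of
$$\sup_{\hat{\mathcal R}}\frac{|\sum_ie_i\hat\Psi_i|}{\sqrt n\,\hat\sigma},\qquad
\hat{\mathcal R}=\{(t,\alpha)\in(0,\tau]\times[\alpha_n,1]:n\alpha\hat p\ge\ell\}.\tag{2.5}$$

The threshold is defined by a variational problem. For $\phi\ge0$ on $[0,1]$, put
$$Q_r(\phi)=\int_0^1z^r\phi(z)\,dz,\qquad\mathcal H(\phi)=\int_0^1(\phi\log\phi-\phi+1)\,dz,$$
and let
$$\frac1{c_*}=\inf\left\{\mathcal H(\phi):\ 0<\mathcal H(\phi)<\infty,\ \ \{Q_1(\phi)-\tfrac12\}^2\ge4\mathcal H(\phi)Q_2(\phi)\right\}.\tag{2.6}$$
We show below that $1\le c_*<\infty$.

**Theorem 2.** *Suppose that $\varepsilon_n=O(\ell^{-4})$ and $\alpha_n\le n^{-\gamma}$ for some $\gamma>0$. Then $\hat\Gamma_\varsigma/\sqrt L\to2$ in probability, and*
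$$P\left(|\hat\theta-\theta|\le\frac{\hat\Gamma_\varsigma\hat\sigma}{\sqrt n}\ \text{ on }\mathcal R(cL)\right)\longrightarrow
\begin{cases}1-\varsigma,&c>c_*,\\0,&0\le c<c_*.\end{cases}\tag{2.7}$$

The band fails because a chance shortage of true positives lowers both the estimate and its standard error. An additive term, of the kind used in empirical Bernstein bounds (Maurer and Pontil, 2009), removes the failure without making the band asymptotically conservative.

**Theorem 3.** *Under the conditions of Theorem 2,*
$$P\left(|\hat\theta-\theta|\le\frac{\hat\Gamma_\varsigma\hat\sigma}{\sqrt n}+\frac{\alpha L^2}{n\hat p}\ \text{ for all }0<t\le\tau,\ \alpha_n\le\alpha\le1\right)\longrightarrow1-\varsigma,\tag{2.8}$$
*where the bound is infinite if $\hat p=0$.*

## 3 Numerical Values

A numerical solution of the Lagrange equations for (2.6) is $\phi(z)\approx\exp\{-0.332(bz+b^2z^2/2)\}$ with $b\approx2.22$. It gives $\mathcal H(\phi)\approx0.155$ and $c_*\approx6.5$. The proofs use only the definition (2.6). For the 2467 patients of the ACTG 175 study analyzed by Hung and Chiang, $c_*L$ is about 13. This figure indicates scale and is not a finite sample guarantee.

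The bandwidth conditions leave a wide choice. Given $n\lambda\ge\ell^5$, Theorem 1(a) holds whenever $n\lambda^2\to0$. If $V$ is Lipschitz, $n\lambda^4\to0$ suffices. Theorems 2 and 3 hold for every $V$ with $n\lambda=\ell^9$ and $\alpha_n=\ell^{26}/n$, so the false positive rate can come within a logarithmic factor of $1/n$. For Lipschitz $V$ they also hold with $\lambda=n^{-1/3}$ and $\alpha_n=n^{-1/3}\ell^9$. We have not optimized the powers of $\ell$.

## 4 Discussion

The nearest neighbor estimator remains asymptotically linear even when its local Kaplan–Meier curves rarely contain an event. Pointwise normality needs only $\nu\to\infty$, whereas the uncorrected band needs $\nu$ to exceed a specific multiple of $\log\log n$. Censoring affects that boundary only through $\nu$.

Our conditions and those of Hung and Chiang are not nested. We drop differentiability and the marker density conditions, but add the hazard comparison (C2), which fixes the order of the variance near the origin. Unbounded hazard ratios, data-driven bandwidths and the case $c=c_*$ are not covered. We have not studied finite sample coverage, and convergence on the scale $\log\log n$ is likely to be slow.

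## APPENDIX

Constants $K$ and those implicit in $\lesssim$ may depend on the distribution, but not on $n,t,\alpha$. We write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\|\cdot\|_n$ for the empirical $L_2$ norm. "With high probability" means with probability tending to one.

Call a class *Euclidean* with envelope $\bar f$ if, for every finitely supported probability $Q$ and $0<\epsilon\le1$, it is covered by $(K/\epsilon)^K$ balls of $L_2(Q)$ radius $\epsilon\|\bar f\|_{Q,2}$. Our classes are pointwise measurable, by right continuity in $t$ and continuity in $\alpha$. We use the Gaussian inequalities of Dudley, Borell and Slepian, and the following results.

**(T1)** For a Euclidean class, $E\sup|\mathbb G_nf|^2\lesssim P\bar f^2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

**(T2)** If $|f|\le b$ and $\operatorname{Var}f\le s^2$, then with probability at least $1-e^{-x}$ (Bousquet, 2002),
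$$\sup|\mathbb G_nf|\le2E\sup|\mathbb G_nf|+s\sqrt{2x}+3bx/\sqrt n.$$

**(T3)** Consider a class of centered, unit variance functions bounded by $b$, where $b^2\ell^4\le n$. Suppose that its uniform covering numbers at radius $\epsilon b$ are at most $(n/\epsilon)^K$. Let $\Gamma$ be the absolute supremum of the centered Gaussian process with the same covariance. Then $\sup|\mathbb G_nf|$ can be coupled with a copy of $\Gamma$ with error $O_p\{(b^2\ell^4/n)^{1/6}\}$. So can $\sup|n^{-1/2}\sum_ie_i(f_i-\mathbb P_nf)|$, conditionally on the data. Also,
$$\sup_xP(|\Gamma-x|\le\epsilon)\le4\epsilon(E\Gamma+1).$$
See Chernozhukov, Chetverikov, and Kato (2014, Theorems A.1 and A.2 and Corollary 2.1).

**Localization:**

Let $2\pi_0=\inf_u\pi(\tau|u)>0$. For $\mu,a\in\{1,\frac12,\frac14,\dots\}$, a *cell* is the set
$$\{(t,\alpha):\mu/2<\Lambda_0(t)\le\mu,\ a/2<\alpha\le a\}.$$
Put $t_\mu=\max\{t\le\tau:\Lambda_0(t)\le\mu\}$, $\bar a=\min(1,a/\pi_0)$ and $\bar N=N(t_\mu)+\mu$.

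The derivative of $x-A(x)$ lies in $[2\pi_0,1]$, so $v\asymp a$ and $v\le\bar a$ on a cell. By (C2), there is $u_0>0$ such that $\Lambda(t|u)\asymp\Lambda_0(t)$ for $u\le u_0$ and all $t\le\tau$. Hence $p\asymp\mu$ and $\nu\asymp n\mu a$, and $O(\ell^2)$ cells meet $\mathcal R(1)$.

Since $\theta\le\alpha A(v)/p$, we have $\theta+|\beta|\lesssim a^2$. Therefore
$$|g|\le\bar g=K\bar N\{aI(U\le\bar a)+a^2\},\qquad P\bar g^2\lesssim\mu a^3.\tag{A.1}$$
In the other direction, $\operatorname{Var}(D|U=u)=S(t|u)^2\int_0^t\pi^{-1}d\Lambda(\cdot|u)\gtrsim\mu$ for $u\le u_0$. Thus
$$\sigma_g^2:=\operatorname{Var}g\gtrsim\mu\int_0^{v\wedge u_0}(v-u-\beta)^2du\ge\mu(v\wedge u_0)^3/12.$$
So $\sigma_g^2\asymp\mu a^3$, which proves the first assertion of Theorem 1.

On a cell, $g/\bar g$ is a Lipschitz function of fixed bounded functions and of
$$\frac{F(t|U)}{\bar N},\quad S(t|U),\quad\frac{\int_0^t\pi^{-1}dN}{\bar N},\quad\frac{\int_0^t\pi^{-1}R\,d\Lambda}{\bar N},\quad\frac{(v-U)_+}a,\quad\frac\beta{a^2},\quad\frac{A(v)}{\mu a},\quad\frac{A(U\wedge\bar a)}{\mu a}.$$
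Each of these families is uniformly bounded and totally ordered pointwise, hence VC-subgraph of dimension at most one. The class of functions $g$ is therefore Euclidean, uniformly over cells. So are the classes of $D$, of $f=\Psi/\sigma=(g-Pg)/\sigma_g$, and of $f^2$. The envelope of $f$ satisfies $P\bar f^2\lesssim1$ and $\bar f^2\lesssim n/\nu$.

Write $Z=\mathbb G_nf$. By (T1), $E\sup Z^2\lesssim1$ on each cell. By (T2), for $x\ge1$, with probability at least $1-2e^{-x}$ we have throughout a given cell
$$|Z|\le\sqrt{2x}+K(1+x/\sqrt\nu),\qquad|\mathbb P_nf^2-1|\le K(\sqrt{x/\nu}+x/\nu).\tag{A.2}$$

**Sums of Local Kaplan–Meier Estimators:**

Assume the conditions of Theorem 1 and let $k=\lceil n\lambda\rceil-1$. A subscript $i$ on $F,S,\Lambda,\pi,\rho$ means evaluation at $U_i$. Let $\omega_i$ be the range of $\{V(U_j):j\in W_i\}$ and $b_i=\omega_i+\sqrt{\ell/k}$. Telescoping gives $\sum_i\omega_i\lesssim k$.

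Let $\Omega$ be the event that, for all $i$,
$$|U_i-i/n|\le K(\sqrt{i\ell}+\ell)/n,\qquad\omega_i\le K\omega(\lambda),\tag{A.3}$$
$$\hat\pi_i(\tau)\ge\pi_0,\qquad\sup_{[0,\tau]}\left(|\hat\pi_i-\pi_i|+|\hat\Lambda_i-\Lambda_i|+|\hat S_i-S_i|\right)\le Kb_i.\tag{A.4}$$
Then $P(\Omega)\to1$. Indeed, binomial tail bounds give the first part of (A.3). They also show that every window spans $O(\lambda)$ in $U$, which gives the second part.

Given the markers, the subjects are independent. By Hoeffding's inequality and monotone bracketing, with high probability all window averages of $N_j$ and $R_j$ are uniformly within $K\sqrt{\ell/k}$ of their means. These means are within $K\omega_i$ of $\int\pi_i\,d\Lambda_i$ and $\pi_i$, and the mean of $\hat\pi_i(\tau)$ is at least $2\pi_0$. Integration by parts and $|\log\hat S_i+\hat\Lambda_i|\lesssim1/k$ now give (A.4).

On $\Omega$ we have $\hat S_i\ge\pi_0$ almost surely, and so $\hat v\le\bar a$. For a given cell, write
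$$\|\xi\|^2=E\left[I_\Omega\sup_{t\le t_\mu}\xi(t)^2\right].$$

**Lemma 1.** *If $a\ge\alpha_n$, then, with maxima over $r\le\lceil n\bar a\rceil$,*
$$\max_r\Big\|\sum_{i\le r}(\hat F_i-D_i)\Big\|\lesssim\varepsilon_n\sqrt{n\mu a},\qquad
\Big\|\max_r\Big|\sum_{i\le r}(\hat F_i-F_i)\Big|\Big\|\lesssim\ell\sqrt{n\mu a}.$$

*Proof.* Condition on markers satisfying (A.3). The $M_j$ are then orthogonal martingales. Suppose that $h_{ij}$ is predictable with $|h_{ij}|\le c_{ij}$ for constants $c_{ij}$. Suppose also that $\varphi_{ij}(t)=\varphi_{ij}(0)+\int_0^t\dot\varphi_{ij}\,d\Lambda_0$, with $\varphi_{ij}(0)$ and $\dot\varphi_{ij}$ nonrandom and uniformly bounded. Then
$$\Big\|\sum_{i,j}\varphi_{ij}(t)\int_0^th_{ij}\,dM_j\Big\|^2\lesssim\mu\sum_j\Big(\sum_ic_{ij}\Big)^2.\tag{A.5}$$
To see this, apply Doob's inequality with the fixed coefficients $\varphi_{ij}(0)$ and $\dot\varphi_{ij}(s)$, and then Minkowski's inequality in $s$.

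Let $h_i(s)=\hat S_i(s-)/\{S_i(s)\hat\pi_i(s)\}$. On $\Omega$, Duhamel's equation (Gill and Johansen, 1990) gives $\hat F_i-F_i=\mathsf m_i+\mathsf d_i$, where
$$\mathsf m_i=\frac{S_i(t)}{|W_i|}\sum_{j\in W_i}\int_0^th_i\,dM_j,\qquad
\mathsf d_i=\frac{S_i(t)}{|W_i|}\sum_{j\in W_i}\int_0^th_iR_j(\rho_j-\rho_i)\,d\Lambda_0.$$
Truncate $h_i$ to lie within $Kb_i$ of $1/\pi_i$. This preserves predictability and changes nothing on $\Omega$.

*The martingale terms.* Put $\zeta_j=D_j-F_j$ and use
$$S_i(t)h_i-S_j(t)/\pi_j=S_i(t)(h_i-1/\pi_j)+\{S_i(t)-S_j(t)\}/\pi_j.$$
Both $S_i$ and $(S_i-S_j)/b_i$ are admissible as $\varphi_{ij}$. By (A.5) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_{i\le r}\Big(\mathsf m_i-|W_i|^{-1}\sum_{j\in W_i}\zeta_j\Big)\Big\|^2\lesssim\mu\sum_{i\le r}b_i^2\lesssim\mu(k+r\ell/k).$$
In $\sum_{i\le r}|W_i|^{-1}\sum_{j\in W_i}\zeta_j$, the coefficient of $\zeta_j$ is bounded. It equals $I(j\le r)$ unless $j$ is within $3k$ of $1$, $r$ or $n$. Consequently
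$$\Big\|\sum_{i\le r}(\mathsf m_i-\zeta_i)\Big\|^2\lesssim\mu(k+r\ell/k)\lesssim\varepsilon_n^2n\mu a.$$

*The drift terms.* Write $h_iR_j=1+(R_j/\pi_j-1)+(h_i-1/\pi_j)R_j$. The middle terms are independent and centered, so by Minkowski's inequality they contribute $O(\mu\omega_i/\sqrt k)$ to $\|\mathsf d_i\|$. The last terms contribute $O(\mu\omega_ib_i)$. For the first, we have $S_i(\Lambda_j-\Lambda_i)=F_j-F_i+O(\mu\omega_i^2)$.

In $\sum_{i\le r}\sum_{j\in W_i}(F_j-F_i)/|W_i|$, the pairs $(i,j)$ and $(j,i)$ cancel unless $i$ is within $3k$ of $1$, $r$ or $n$. Therefore
$$\Big\|\max_r\Big|\sum_{i\le r}\mathsf d_i\Big|\Big\|\lesssim\mu\Big\{k\omega(\lambda)+\sum_i\omega_ib_i\Big\}\lesssim\mu\{k\omega(\lambda)+\sqrt{k\ell}\}\lesssim\varepsilon_n\sqrt{n\mu a}.$$
This proves the first bound.

For the second, (A.5) gives $\|\sum_{i\in J}\mathsf m_i\|^2\lesssim\mu|J|$ for every interval $J$. Every initial interval is a union of dyadic intervals, at most one of each length. Summing squares within each of the $O(\ell)$ lengths, and then adding over lengths, gives the claim. ∎

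**Proof of Theorem 1:**

Fix a cell with $a\ge\alpha_n$ and work on $\Omega$. Put $\Delta=\hat A-A$ and $d=K\sqrt{a\ell/n}$. The definition of $\varepsilon_n$ and the condition $n\lambda\ge\ell^5$ imply
$$\varepsilon_n^2\gtrsim\ell/\sqrt{na},\qquad\varepsilon_n\gtrsim\ell^3/\sqrt{na}.\tag{A.6}$$

By (C3), (A.3) and $\int\{V(x+d)-V(x-d)\}dx\lesssim d$,
$$\int_0^{\bar a}|F(t|U_{\lceil nx\rceil})-F(t|x)|\,dx\lesssim\mu d.$$
Lemma 1, applied also with $a=1$, now yields
$$\Big\|\sup_{x\le\bar a}|\Delta(x)|\Big\|\lesssim\ell\sqrt{\mu a/n},\qquad\|\Delta(1)-(\mathbb P_n-P)D\|\lesssim\varepsilon_n\sqrt{\mu/n}.\tag{A.7}$$
With (T1), this gives $\|\Delta(1)\|^2\lesssim\mu/n$. Summing over dyadic $\mu$, we obtain
$$\sup_{t:\,np\ge m}|\hat p/p-1|=O_p(m^{-1/2}),\tag{A.8}$$
which proves the assertion about the factor in (2.4).

Next we linearize $\int_0^v\Delta$. Let $w_i(x)=\min\{1,(nx-i+1)_+\}$ and $c_i(x)=w_i(x)-I(U_i\le x)$. Then
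$$\Delta(x)=(\mathbb P_n-P)\{DI(U\le x)\}+\frac1n\sum_ic_iF_i+\frac1n\sum_ic_i\zeta_i+\frac1n\sum_iw_i(\hat F_i-D_i).$$
For $x\le\bar a$, only $O(nd)$ of the $c_i$ are nonzero, and these have $|U_i-x|\le d$. Since $\sum_iw_i=nx$, the second term is
$$-F(t|x)(\mathbb P_n-P)I(U\le x)+O[\mu d\{V(x+d)-V(x-d)\}].$$
The third term has norm $O(\sqrt{\mu d/n})$ by (A.5). The fourth is a convex combination of two partial sums covered by Lemma 1. Integrating in $x$ gives
$$\int_0^v\Delta=(\mathbb P_n-P)[D(v-U)_+-\{A(v)-A(U)\}_+]+r_1,\tag{A.9}$$
where, by (A.6),
$$\Big\|\sup_{v\le\bar a}|r_1|\Big\|\lesssim\mu d^2+a\sqrt{\mu d/n}+\varepsilon_n\sqrt{\mu a^3/n}\lesssim\varepsilon_n\sqrt{\mu a^3/n}.$$

We handle the estimated cut point by a maximum formula, similar to that of Rockafellar and Uryasev (2000) for integrated quantiles. The function
$$\hat\Phi(x)=\int_0^x\hat A-\tfrac12\{x-\alpha(1-\hat p)\}^2$$
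has second derivative at most $-\pi_0$, and $\hat\Phi'(\hat v)=0$. Also $\hat\Phi'(v)=\Delta(v)-\alpha\Delta(1)$. Hence
$$|\hat v-v|\lesssim|\Delta(v)-\alpha\Delta(1)|,\qquad0\le\hat\Phi(\hat v)-\hat\Phi(v)\lesssim\{\Delta(v)-\alpha\Delta(1)\}^2.\tag{A.10}$$
The maximum $\hat\Phi(\hat v)=\int_0^{\hat v}\hat A\,d(x-\hat A)$ differs from the numerator of (2.2) by at most $2\hat A(\hat v)/n$. Furthermore,
$$\hat\Phi(v)-p(1-p)\theta=\int_0^v\Delta-\alpha A(v)\Delta(1)-\tfrac12\alpha^2\Delta(1)^2.$$
As $\hat p(1-\hat p)-p(1-p)=(1-2p)\Delta(1)-\Delta(1)^2$, we conclude that
$$\hat p(1-\hat p)(\hat\theta-\theta)=\int_0^v\Delta-\beta\Delta(1)+r_2,\qquad|r_2|\lesssim\Delta(v)^2+a^2\Delta(1)^2+\hat A(\hat v)/n.$$

Divide by $\sigma_g/\sqrt n\asymp\sqrt{\mu a^3/n}$. By (A.7) and (A.9), the linear part differs from $Z$ by a term whose supremum over the cell has second moment $O(\varepsilon_n^2)$. By (A.6) and (A.7), the supremum of the normalized $r_2$ has first moment $O(\ell^2/\sqrt{na})=O(\varepsilon_n/\ell)$. Summing these moments over $O(\ell^2)$ cells proves (2.4). Over a bounded number of cells, the error is $O_p(\varepsilon_n)$.

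Part (a) follows because a bounded Euclidean class is Donsker. Sufficiency in (b) follows from Lindeberg's theorem, since $|f|\lesssim\sqrt{n/\nu}$.

For necessity, suppose that $\nu$ is bounded along a subsequence. With probability at least $e^{-K\nu}$, none of the first $n\alpha/\pi_0+k+1$ subjects fails by time $t$. On the intersection of this event with $\Omega$, $\hat\theta=0$. The statistic thus has an atom whose mass is bounded away from zero, which excludes a normal limit. ∎

**Estimated Influence Functions:**

From now on, assume the conditions of Theorem 2. They imply those of Theorem 1, and (A.6) gives $n\alpha_n\gtrsim\ell^{18}$.

**Lemma 2.** *If $m\to\infty$, then $\sup_{\mathcal R(m)}\|\hat g-g\|_n/\sigma_g=O_p(\ell^{-1}+m^{-1/2})$.*

*Proof.* The difference $\hat g_i-g_i$ is the sum of four terms:
$$(\hat D_i-D_i)\{(\hat v-i/n)_+-\beta\},\qquad D_i\{(\hat v-i/n)_+-(v-U_i)_+\},$$
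$$\{A(v)-A(U_i)\}_+-\{\hat A(\hat v)-\hat A(i/n)\}_+,\qquad(\beta-\hat\beta)\hat D_i.$$

On $\Omega$, integration by parts gives $|\hat D_i-D_i|\lesssim b_i$. Also $|\hat D_i|+|D_i|\lesssim\bar N_i+k^{-1}\sum_{j\in W_i}\bar N_j$. Multiplying these bounds shows that $I_\Omega\sup_{t\le t_\mu}(\hat D_i-D_i)^2$ has conditional mean $O(\mu b_i)$ given the markers. Hence the squared empirical norm of the first term, maximized over a cell, has mean $O(\mu a^3\varepsilon_n)$ on $\Omega$. Summing over cells, this term contributes $O_p(\ell\varepsilon_n^{1/2})=O_p(\ell^{-1})$.

The next two terms vanish unless $i\le Kna$. By (A.7), (A.10) and Markov's inequality, simultaneously over all cells,
$$\sup_{x\le\bar a}|\Delta(x)|+a|\Delta(1)|+|\hat v-v|=O_p(\ell^2\sqrt{\mu a/n}),\qquad\|D_iI(i\le Kna)\|_n=O_p(\ell\sqrt{\mu a}).$$
In view of (A.3) and $A'\lesssim\mu$, these two terms contribute $O_p(\ell^3/\sqrt{n\alpha_n})=o_p(\ell^{-1})$.

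For the last term, Chebyshev's inequality summed over dyadic $\mu\gtrsim1/n$ gives $\max_\mu\mathbb P_n\bar N/\mu=O_p(1)$. Thus $\|\hat D\|_n=O_p(\sqrt\mu)$ uniformly. By Theorem 1 and the preceding display,
$$a^{-3/2}|\hat\beta-\beta|=O_p(1)(1+|Z|)/\sqrt{n\mu}+o_p(\ell^{-1}).$$
Finally, $E\sup Z^2\lesssim1$ on each cell, and the sum of $1/(n\mu)$ over the cells meeting $\mathcal R(m)$ is $O(\sum_aa/m)=O(1/m)$. ∎

Let $\hat\sigma_g^2$ be the sample variance of the $\hat g_i$, and let $\hat Z=\sqrt n(\hat\theta-\theta)/\hat\sigma$. Theorem 1 and Lemma 2 give, uniformly on $\mathcal R(m)$,
$$\hat Z=\frac{\sigma_g}{\hat\sigma_g}\{Z+O_p(\ell^{-3})\},\qquad
\frac{\hat\sigma_g}{\sigma_g}=(\mathbb P_nf^2-Z^2/n)^{1/2}+O_p(\ell^{-1}+m^{-1/2}).\tag{A.11}$$

**The Constant $c_*$:**

For $Q=(Q_1,Q_2)$ and $y>0$, define
$$\mathcal I(Q)=\inf\{\mathcal H(\phi):Q_1(\phi)=Q_1,\ Q_2(\phi)=Q_2\},\qquad\mathcal T(y,Q)=\sqrt y\,|Q_1-\tfrac12|-2\sqrt{Q_2}.$$
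The level sets of $\mathcal H$ are weakly compact in $L_1$. So the infimum is attained when finite, and $\mathcal I$ is convex with compact level sets. Its only zero is $(\frac12,\frac13)$. Pointwise maximization shows that its convex conjugate is
$$(s_1,s_2)\mapsto\int_0^1(e^{s_1z+s_2z^2}-1)\,dz.\tag{A.12}$$

**Lemma 3.** *We have $1\le c_*<\infty$. If $y>c_*$ and $y\mathcal I(Q)\le1$, then $\mathcal T(y,Q)<0$. If $0<c<c_*$, there are $y>c$ and $Q$ with $y\mathcal I(Q)<1$ and $\mathcal T(y,Q)>0$.*

*Proof.* The function $\phi=0$ is feasible in (2.6), so $c_*\ge1$. If the second assertion failed, a function attaining $\mathcal I(Q)$ would be feasible with $\mathcal H\le1/y<1/c_*$, which is impossible.

For the remaining claims we linearize the constraint, as in Shao's (1997) treatment of self-normalized sums. Put
$$\Xi(b,\phi)=b\{\tfrac12-Q_1(\phi)\}-\tfrac12b^2Q_2(\phi)-2\mathcal H(\phi).$$
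For $\phi\ne0$, the maximum over $b$ occurs at $b(\phi)=(\frac12-Q_1)/Q_2$. The quadratic constraint in (2.6) holds exactly when this maximum is nonnegative, and holds strictly when it is positive.

For fixed $b$, $\Xi$ is strictly concave in $\phi$, with maximizer $\phi_b(z)=e^{-bz/2-b^2z^2/4}$ and maximum
$$\int_0^1\chi(bz)\,dz,\qquad\chi(w)=w-2+2e^{-w/2-w^2/4}.$$
The derivative $\chi'$ is positive for $w\le-1$. For $w>-1$ it has the sign of the strictly convex function $w/2+w^2/4-\log(1+w)$. So $\chi$ increases to zero on the negative axis, then decreases, and then increases to infinity. There is therefore $b_0>0$ such that the maximum is negative for nonzero $b<b_0$, zero at $b_0$, and positive for $b>b_0$.

Every feasible $\phi\ne0$ thus has $b(\phi)\ge b_0$. Its moments stay away from $(\frac12,\frac13)$, and so $c_*<\infty$.

Now let $c<c_*$ and take a feasible $\phi$ with $\mathcal H(\phi)<1/c$. We can make the constraint strict while keeping $\mathcal H<1/c$. If $\phi=0$, it is already strict. If $b=b(\phi)>b_0$, move $\phi$ slightly toward $\phi_b$. If $b(\phi)=b_0$, then $\phi=\phi_{b_0}$, and we use $\phi_b$ with $b$ slightly above $b_0$. Finally take $y$ slightly below $1/\mathcal H(\phi)$. ∎

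**Proof of Theorem 2:**

We may assume that $\gamma\le1/3$ and $c>0$. Let
$$\mathcal B=\{(t,\alpha):\alpha\ge\alpha_n,\ n\alpha\Lambda_0(t)\ge\ell^8\},$$
and let $\Gamma$ be the absolute supremum over $\mathcal B$ of the centered Gaussian process with the covariance of $f$.

*Step 1: the Gaussian supremum.* Dudley's inequality bounds the expected supremum on each cell by a constant. Borell's inequality over $O(\ell^2)$ cells then gives $\Gamma\le\{2+o_p(1)\}\sqrt L$ and $E\Gamma\lesssim\sqrt L$.

By (A.1), the absolute correlation between points in the cells $(\mu,a)$ and $(\mu',a')$ is at most
$$K\frac{(\mu\wedge\mu')(a\wedge a')}{\sqrt{\mu\mu'aa'}}.$$
For a large fixed $J$, choose points at which $\alpha$ and $\Lambda_0(t)$ are powers of $1/J$ exceeding $n^{-\gamma}$. Their number has order $\ell^2$, they lie in $\mathcal B$, and their correlations are $O(J^{-1/2})$. Apply Slepian's comparison with equicorrelated variables and let $J\to\infty$. This gives $\Gamma/\sqrt L\to2$ in probability.

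*Step 2: calibration.* Equations (A.2), with $x=3L$, and (A.11) give $\sup_{\mathcal B}|\hat Z-Z|=O_p(\sqrt L/\ell)$. On $\mathcal B$, (T3) applies with $b^2\lesssim n\ell^{-8}$. Hence the Kolmogorov distance between $\sup_{\mathcal B}|\hat Z|$ and $\Gamma$ tends to zero.

By (A.8) and monotonicity of $\hat p$, with high probability $\mathcal B\subset\hat{\mathcal R}\subset\mathcal R(\ell/K)$. Given the data, the vector $(\hat F_i,\hat D_i)_{i\le n}$ takes at most $n+1$ values as $t$ varies. For each value, $\hat g$ is Lipschitz in the bounded parameters $(\hat v,\hat\beta)$. So on $\Omega$ the vectors $(\hat g-g)/\sigma_g$, indexed by $\mathcal R(1)$, have covering numbers at most $(Kn/\epsilon)^K$ in $\|\cdot\|_n$.

By Lemma 2 and Dudley's inequality, the multiplier process of these vectors, after centering, is uniformly $O_p(\ell^{-1/2})$ on $\mathcal B$ and $O_p(1)$ on $\hat{\mathcal R}$. Also, $\hat\sigma_g/\sigma_g-1$ is $O_p(\ell^{-1})$ on $\mathcal B$ and $o_p(1)$ on $\hat{\mathcal R}$.

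The set $\mathcal R(\ell/K)\setminus\mathcal B$ meets $O(\ell L)$ cells. With high probability, all of them have $\mathbb P_nf^2=1+o(1)$ by (A.2), and $\mathbb P_n\bar f^2\lesssim1$ by Bernstein's inequality. By the inequalities of Dudley and Borell, their contribution to (2.5) is at most $\sqrt{3L}$ with high probability. By Step 1, they do not affect the supremum.

It follows from (T3) that the conditional law of (2.5) is within $o_p(1)$ of the law of $\Gamma$ in Kolmogorov distance. Thus $\hat\Gamma_\varsigma/\sqrt L\to2$ in probability. By the anti-concentration bound in (T3), for any $r_n=o(L^{-1/2})$,
$$P\left(\sup_{\mathcal B}|\hat Z|\le\hat\Gamma_\varsigma+r_n\right)\to1-\varsigma.\tag{A.13}$$

*Step 3: intermediate counts.* Apply (A.2) with $x=1.2L$ to the $O(\ell L)$ cells meeting $\mathcal R(c'L)\setminus\mathcal B$. For a large constant $c'$, (A.11) gives $|\hat Z|\le\sqrt{3L}$ on this set with high probability.

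The set $\{cL\le\nu\le c'L,\ \alpha\ge1/L\}$ meets $O(\log L)$ cells. Taking $x=\log L$ gives $\hat Z=o_p(\sqrt L)$ uniformly there. The band therefore covers both sets with high probability. It remains to study
$$\mathcal S=\{(t,\alpha):cL\le\nu\le c'L,\ \alpha_n\le\alpha<1/L\}.$$

*Step 4: reduction to two sums.* On $\mathcal S$, both $t$ and $v$ tend to zero uniformly. By (C3) and monotonicity in $s$, the limit $G_0=\lim_{s,u\downarrow0}G(s|u)>0$ exists. Put
$$z=N(t)(1-U/v)_+,\qquad\hat Q_r=\nu^{-1}\sum_iz_i^r,\qquad\psi=G_0g/v-z.$$
Given $N(t)=1$ and $U\le v$, the density of $U$ is proportional to $\int_0^t\pi\rho\,d\Lambda_0$. By (C2) and (C3), the conditional density of $z$ therefore tends uniformly to one on $(0,1)$. In particular, $nPz=\nu\{\frac12+o(1)\}$. Chernoff's bound on the $O(\ell)$ cells meeting $\mathcal S$ gives $\sup_{\mathcal S}\hat Q_r=O_p(1)$.

Since $D=N(t)S(t|U)/\pi(X|U)+O(\mu)$, on each of these cells
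$$|\psi|\le\bar\psi=\{o(1)N(t_\mu)+K\mu\}I(U\le\bar a)+Ka\bar N.$$
Here $\sup\bar\psi=o(1)$ and $nP\bar\psi^2=o(L)$. The class of $\psi$ is Euclidean with the larger envelope $K\bar g/a$, so (T1) gives $E\sup|\sum_i(\psi_i-P\psi)|\lesssim\sqrt L$. Now (T2) and Bernstein's inequality, with $x=3L$, give
$$\sup_{\mathcal S}\Big|\sum_i(\psi_i-P\psi)\Big|=o_p(L),\qquad\sup_{\mathcal S}\sum_i\psi_i^2=o_p(L).$$
Together with Theorem 1 and Lemma 2, this shows that, uniformly on $\mathcal S$,
$$\frac{nG_0}{v\nu}\hat p(1-\hat p)(\hat\theta-\theta)=\hat Q_1-\tfrac12+o_p(1),\qquad\frac{nG_0^2}{v^2\nu}\hat\sigma_g^2=\hat Q_2+o_p(1).$$
So the band covers at a point of $\mathcal S$ if and only if
$$\mathcal T(\nu/L,\hat Q)+o_p(1)\le0,\tag{A.14}$$
where the error is uniform.

Consider any nonrandom sequence $(t,v)\to(0,0)$ with $\nu\asymp L$. Along it, $\nu^{-1}\log E\exp\{\nu(s_1\hat Q_1+s_2\hat Q_2)\}$ converges to (A.12), which is finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\hat Q$ satisfies the large deviation principle with speed $\nu$ and rate $\mathcal I$.

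*Step 5: coverage when $c>c_*$.* By Lemma 3 and compactness, there is $\eta>0$ such that $\mathcal T(y,Q)\le-\eta$ whenever $y\in[c-\eta,c'+\eta]$ and $y\mathcal I(Q)\le1+\eta$. Apply the large deviation upper bound along subsequences on which $\nu/L$ converges. For large $n$, it gives
$$P\{\mathcal T(\nu/L,\hat Q)>-\eta/2\}\le\ell^{-1-\eta/2},\tag{A.15}$$
uniformly over points approaching the origin with $\nu/L$ in this range.

Bracket $\mathcal S$ using geometric grids of ratio $1+\eta_1$ in $\Lambda_0(t)$ and $v$. Only $O(\ell)$ brackets are needed. By (A.15), with high probability $\mathcal T\le-\eta/2$ at all their corners.

The sums $\nu\hat Q_r$ are nondecreasing in $t$ and $v$. Their increments over a bracket are sums of independent $[0,1]$ variables with total mean $O(\eta_1L)$, and $\nu$ changes by $O(\eta_1L)$. For any $\eta_2>0$, such an increment exceeds $\eta_2L$ with probability at most
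$$(K\eta_1/\eta_2)^{\eta_2L}\le\ell^{-2},$$
provided that $\eta_1$ is small enough. Choosing first $\eta_2$ and then $\eta_1$ small gives $\sup_{\mathcal S}\mathcal T\le-\eta/4$ with high probability. By (A.13), Step 3 and (A.14), the coverage tends to $1-\varsigma$.

*Step 6: failure when $c<c_*$.* Take $y$ from the last assertion of Lemma 3, and let $c'>y$. For $1\le j\le\gamma\ell/(3\log L)$, put $v_j=L^{-2j}$. By continuity, choose $t_j$ so that $\nu=yL$ at $(t_j,v_j)$. Since $\alpha\asymp v$, the corresponding points lie in $\mathcal S$ for large $n$.

Consider the observed failures $(X_i,U_i)$ in the rectangles $E_j=[0,t_j]\times[0,v_j]$. A subject contributes to their union with probability $O(\ell L/n)$. By Le Cam's inequality, these failures may be replaced by a Poisson process with the same intensity, at a total variation cost $O(\ell^2L^2/n)$.

The expected number of points of $E_j$ that belong to another rectangle is $O(L\cdot L^{-2})$. Let $\hat Q^{(j)}$ be computed from the points that belong to $E_j$ alone. These vectors are independent and have the same limit (A.12). By the large deviation lower bound, there is $\eta>0$ such that, for large $n$ and all $j$,
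$$P\{\mathcal T(y,\hat Q^{(j)})>\eta\}\ge\ell^{-1+\eta}.$$
The number of indices has order $\ell/\log L$, so with high probability one of these events occurs.

The first such index is independent of the points in the overlaps. Its rectangle therefore contains none of those points with probability $1-O(1/L)$. Then $\hat Q=\hat Q^{(j)}$ at this index, and by (A.14) the band fails with high probability. ∎

**Proof of Theorem 3:**

On $\mathcal B$, the added term divided by $\hat\sigma/\sqrt n$ is $O_p(L^2\ell^{-4})$. By (A.13), the upper limit of the coverage is at most $1-\varsigma$.

Fix $c>c_*$. By Theorem 2, it remains to show that with high probability all points with $\nu\le cL$ are covered. Apply Chernoff's bound to $O(\ell)$ dyadic rectangles. With high probability, at all such points,
$$\sum_jN_j(t)I(U_j\le K\alpha)\lesssim L,\qquad\sum_jN_j(t)\lesssim L/\alpha.$$
On $\Omega$ we have $\hat F_i\le\hat\Lambda_i\lesssim k^{-1}\sum_{j\in W_i}N_j$. Also, the subjects with $j\le n\hat v+k+1$ have $U_j\le K\alpha$. Hence
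$$n\hat p\hat\theta\le\alpha n\hat A(\hat v)\lesssim\alpha L,\qquad n\hat p\theta\lesssim\alpha^2\sum_jN_j(t)\lesssim\alpha L.$$
So $n\hat p|\hat\theta-\theta|\le\alpha L^2$ at all these points for large $n$. ∎
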